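# On the minimax rate of plug-in estimators for convolutions in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the estimation of the density $g$ of a sum of $m$ independent copies of a random vector of $\mathbb R^d$ from $n$ observations of this vector, when $m\ge2$ is fixed and $d$ is large. The density $f$ of the vector is assumed to be at most a fixed multiple of a reference density and to have a fixed smoothness $s\in(0,1]$. For Gaussian and product references, estimating $f$ requires exponentially many observations in $d$. We prove that polynomially many suffice for $g$, at any fixed accuracy. For the standard Gaussian reference we find the exact exponent: the minimax weighted mean integrated squared error is of order $m^{-a}$ when $n=\lceil d^a\rceil$ and $d\to\infty$, and it equals $n^{-(1+o(1))\ln m/\ln(d/\ln n)}$ when $\ln d\ll\ln n\ll d$. The convolution powers of a single estimator of $f$ attain these rates for every $m$ and $s$. For densities on a cube with an unknown product reference, we find the exponent of the $\mathbb L_1$-risk up to a constant factor, for $n\le d^{\ln d}$. The Gaussian result rests on a convexity property of the norms of entire functions.

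**Keywords** Convolutions estimation · Plug-in estimator · Curse of dimensionality · Minimax rates · Bargmann transform.

**Mathematics Subject Classification** 62G07, 62G20, 62C20.

## 1 Problem statement

Let $Z_1,\ldots,Z_n$ be *i.i.d.* random vectors of $\mathbb R^d$ with unknown density $f$, where $n,d\ge2$, and let $m\ge2$ be a fixed integer. The function to be estimated is the density of $Z_1+\cdots+Z_m$,
$$g=f^{\star m}=\underbrace{f\star\cdots\star f}_{m}.$$
A plug-in estimator has the form $\hat g=\hat f^{\star m}$, where $\hat f$ is an estimator of $f$.

In fixed dimension, $g$ can often be estimated at the parametric rate. This goes back to Frees (1994) for a local U-statistic and to Saavedra and Cao (2000) for a kernel plug-in estimator. Limit theorems in function spaces are due to Schick and Wefelmeyer (2004, 2007) and to Giné and Mason (2007), who cover multivariate data. Adaptive estimators are studied in Chesneau *et al.* (2013, 2015). Chesneau and Navarro (n.d.) bound the Mean Integrated Squared Error (MISE) of a general plug-in estimator by a risk of $\hat f$, and end their paper by asking for a multidimensional theory.

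These approaches give little when $d$ is large. A bound by the risk of $\hat f$ inherits the rate $n^{-2s/(2s+d)}$; see McDonald (2017) for density estimation in growing dimension. The parametric rate comes with a constant that is exponential in $d$, as (2) below shows. The bounds of Goldfeld *et al.* (2020) for the convolution of an unknown law with a known Gaussian one are also exponential in $d$. We ask whether $g$ itself suffers from the curse of dimensionality.

We work under the condition
$$f\le B\nu, \tag{1}$$
where $\nu$ is a reference density and $B>1$ does not depend on $d$. For $\nu$ uniform on a unit cube, this is the usual assumption of a bounded density with compact support. Our other main example is the standard Gaussian density $\gamma$ on $\mathbb R^d$. Condition (1) is a real restriction in high dimension, but it does not make $f$ easy to estimate: we show that this takes at least $c2^d$ observations on our classes.

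In both examples $\int g^2$ is exponentially small in $d$, so the MISE needs a normalization. For a density $w$, put $\|h\|_w^2=\int h^2/w$. For a class $\mathcal F$ of densities, we consider the minimax $\mathbb L_1$-risk and the minimax weighted MISE
$$\mathcal R_1(\mathcal F)=\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb E\int|\hat g-g|,\qquad \mathcal R_2(\mathcal F)=\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb E\|\hat g-g\|^2_{\nu^{\star m}},$$
where the infima are over all estimators. The Cauchy-Schwarz inequality gives $\int|h|\le\|h\|_w$, hence $\mathcal R_1^2\le\mathcal R_2$. As a benchmark, take $f=\gamma$. A Gaussian integral shows that the linear term which drives the classical root-$n$ theory satisfies
$$\mathbb E\Big\|\frac mn\sum_{i=1}^n\big(f^{\star(m-1)}(\cdot-Z_i)-g\big)\Big\|^2_{\gamma^{\star m}}=\frac{m^2}{n}\Big(\Big(\frac m{m-1}\Big)^d-1\Big). \tag{2}$$

We prove that this exponential cost can be avoided, already for $m=2$. Our main result, Theorem 4, concerns densities of smoothness $s\in(0,1]$ satisfying (1) with $\nu=\gamma$. When $n$ is a fixed power of $d$ and $d$ is large, it gives
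$$\mathcal R_2\asymp n^{-\ln m/\ln d}.$$
So the dimension enters the exponent only through its logarithm, and the smoothness does not enter it. The theorem also gives the exact exponent of both risks throughout the range $\ln d\ll\ln n\ll d$. Theorem 5 treats densities on a cube, with an unknown product density $\nu$ in (1). For $n\le d^{\ln d}$, it shows that the exponent of $\mathcal R_1$ is again of order $1/\ln d$.

Section 2 states two deterministic inequalities for plug-in estimators. Section 3 builds estimators suited to them. Section 4 treats the Gaussian reference and Section 5 the cube. All proofs are in Section 6.

## 2 Two general results

For a set $\mathcal D$ of complex functions with $\int|\phi|^2\nu=1$, and a real function $h$, define
$$[h]_{\mathcal D}=\sup_{\phi\in\mathcal D}\Big|\int\phi h\Big|\le\|h\|_\nu.$$
Theorems 1 and 2 show that $\hat g$ is accurate as soon as $[\hat f-f]_{\mathcal D}$ is small enough, for a suitable $\mathcal D$. The error $\|\hat f-f\|_\nu$ only has to be bounded.

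For $\nu=\gamma$ we use the Gabor atoms, also called coherent states,
$$\psi_z(x)=\exp\big(z\cdot x-z\cdot z/2-|z|^2/2\big),\qquad \mathcal E=\{\psi_z:\ z\in\mathbb C^d\},$$
where $z\cdot x=\sum_iz_ix_i$. They satisfy $|\int\psi_z\overline{\psi_{z'}}\gamma|=e^{-|z-z'|^2/2}$.

**Theorem 1** *Let $f$ and $\hat f$ be real functions with $\|f\|_\gamma^2\le B$ and $\|\hat f\|_\gamma^2\le B$, and let $g=f^{\star m}$, $\hat g=\hat f^{\star m}$. For a real number $p\ge m$, set*
$$\theta_p=\Big(1-\frac1p\Big)\frac{\ln m}{\ln p}.$$
*Then*
$$\|\hat g-g\|^2_{\gamma^{\star m}}\le m^{2+d/p}B^{m-1}\,\|\hat f-f\|_\gamma^{2-2\theta_p}\,[\hat f-f]_{\mathcal E}^{2\theta_p}.$$

For $p=d\ge m$, the constant is $m^3B^{m-1}$ and $\theta_d\sim\ln m/\ln d$. The lower bound in Theorem 4 shows that $\theta_d$ cannot be multiplied by a fixed factor larger than $1$ if the constant is to remain free of $d$.

Theorem 1 of Chesneau and Navarro (n.d.) uses the Fourier transform to turn convolutions into powers. We use the transform of Bargmann (1961) for this purpose. It then remains to compare several norms of an entire function. The usual interpolation by the Hölder inequality loses a factor exponential in $d$. We avoid this loss by proving that the logarithm of the normalized Fock $p$-norm is a convex function of $\ln p$ (Lemma 2). That these norms decrease with $p$ is a theorem of Janson (1983) and Carlen (1991). Our proof of convexity combines subharmonicity with the variational formula of Boué and Dupuis (1998) and Borell (2000). The use of this formula to establish convexity properties of integrals is due to Borell; see also Cordero-Erausquin and Maurey (2017).

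The second result allows any product reference, with a smaller exponent.

**Theorem 2** *Let $\nu(x)=\prod_i\nu_i(x_i)$ be a product density. For each $i$, let $H_i$ be a subspace of dimension at most $q$ of the complex space $\mathbb L_2(\nu_i)$. Let $\mathcal P$ be the set of products $\prod_i\phi_i(x_i)$ of unit vectors $\phi_i\in H_i$. Suppose that $f$ and $\hat f$ are real, that $f/\nu$ and $\hat f/\nu$ belong to $H_1\otimes\cdots\otimes H_d$, and that $\|f\|_\nu^2\le B$, $\|\hat f\|_\nu^2\le B$. Then*
$$\|\hat g-g\|^2_{\nu^{\star m}}\le2m^2B^{m-1}\,\|\hat f-f\|_\nu^{2-\theta}\,[\hat f-f]_{\mathcal P}^{\theta},\qquad \theta=\frac1{6\ln(3qd)}.$$

The proof goes through the acceptance probability of the product test of Harrow and Montanaro (2013), which is the fourth power of the swap norm of Bhangale *et al.* (2024). Bounds on this probability in terms of the correlation with products alone cannot go below $1/2$; see Soleimanifar and Wright (2022) and Beckey *et al.* (2026) for such bounds. The global inverse theorem of Bhangale *et al.* (2024) covers small values, for fixed alphabets and with doubly exponential losses. Since we need a power bound with growing $q$, we prove one in Lemma 3. The induction by singular value decompositions comes from these works, and the use of linear combinations of singular vectors appears in Bhangale *et al.* (2024).

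## 3 Minimum distance estimators

We now need an estimator whose coefficients are uniformly accurate. The functions in $\mathcal E$ and $\mathcal P$ can have heavy tails, so we use truncated empirical means.

Let $\mathcal D$ be a finite set of functions with $\int|\phi|^2\nu=1$, and let $\mathcal C$ be a nonempty set of densities bounded by $B\nu$. Set
$$L=\ln(4|\mathcal D|),\qquad\tau=\sqrt{Bn/L},\qquad\hat c_\phi=\frac1n\sum_{i=1}^n\phi(Z_i)\mathbf 1_{\{|\phi(Z_i)|\le\tau\}}.$$
Let $\tilde f$ be an element of $\mathcal C$ which minimizes, up to $1/n$, the criterion
$$h\longmapsto\max_{\phi\in\mathcal D}\Big|\int\phi h-\hat c_\phi\Big|. \tag{3}$$
To ensure measurability, we take the first suitable term of a fixed sequence that is dense in $\mathcal C$ for $\|\cdot\|_\nu$.

**Theorem 3** *Suppose that there is $f_0\in\mathcal C$ such that $\int\phi f_0=\int\phi f$ for all $\phi\in\mathcal D$, and that $\int|\phi|^2f\le B$ for all $\phi\in\mathcal D$. Then, for an absolute constant $C$,*
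$$\mathbb E\,[\tilde f-f_0]_{\mathcal D}^2\le C\,\frac{BL}n.$$

This is a standard consequence of the Bernstein inequality. It is useful here because, in both applications, $L$ is only polynomial in $d$ and $\ln n$.

## 4 Application I: the Gaussian reference model

### 4.1 Upper bound

Let $c_\alpha$, $\alpha\in\mathbb N^d$, be the coefficients of $f/\gamma$ in the orthonormal Hermite basis of $\mathbb L_2(\gamma)$, and let $|\alpha|=\sum_i\alpha_i$. For $B>1$, $M>0$ and $s\in(0,1]$, let $\mathcal F_d$ be the class of densities such that
$$f\le B\gamma,\qquad\sum_\alpha\Big(\frac{|\alpha|}d\Big)^sc_\alpha^2\le M^2. \tag{4}$$
The second condition defines a Gaussian Sobolev ball. For $s=1$ it reads $d^{-1}\sum_i\int|\partial_i(f/\gamma)|^2\gamma\le M^2$.

Let $\mathcal N$ be a $1/n$-net of the ball $\{z\in\mathbb C^d:|z|\le dn\}$ with at most $(3dn^2)^{2d}$ points. Define $\tilde f$ by (3), where $\mathcal D=\{\psi_z:z\in\mathcal N\}$ and $\mathcal C$ is the set of all densities bounded by $B\gamma$. Finally, let $\hat f$ be the density of
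$$\rho X+\sqrt{1-\rho^2}\,Y,\qquad\rho=e^{-1/(dn)}, \tag{5}$$
where $X$ and $Y$ are independent with densities $\tilde f$ and $\gamma$. This estimator uses $B$, but not $m$, $s$ or $M$.

**Proposition 1** *Let $\hat g=\hat f^{\star m}$ with $\hat f$ defined by (5). There is an absolute constant $C$ such that, for all $n,d,m\ge2$ and all $p\ge m$,*
$$\sup_{f\in\mathcal F_d}\mathbb E\|\hat g-g\|^2_{\gamma^{\star m}}\le Cm^2B^m\left(m^{d/p}\Big(\frac{d\ln(dn)}n\Big)^{\theta_p}+M^2n^{-s}\right).$$

### 4.2 Minimax rates

**Theorem 4** *Fix $m\ge2$, $B>1$, $M>0$ and $s\in(0,1]$. There are constants $c,C>0$, depending only on these parameters, such that the following holds.*

*(i) If $n\le c2^d$, every estimator $\check f$ of $f$ satisfies $\sup_{f\in\mathcal F_d}\mathbb E\int|\check f-f|\ge c$.*

*(ii) Let $a>0$ be fixed and $n=\lceil d^a\rceil$. For all $d$ large enough,*
$$c\,m^{-a}\le\mathcal R_2(\mathcal F_d)\le C\,m^{-a}.$$

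*(iii) Suppose that $d\to\infty$, $\ln n/\ln d\to\infty$ and $(\ln n)/d\to0$. Then both $\mathcal R_1(\mathcal F_d)^2$ and $\mathcal R_2(\mathcal F_d)$ are of the form*
$$\exp\left(-(1+o(1))\frac{\ln m\,\ln n}{\ln(d/\ln n)}\right).$$

*The plug-in estimator of Proposition 1 attains the upper bounds in (ii) and (iii).*

By (ii), each further factor $d$ in the sample size divides the order of the risk by $m$. By (i), no estimator of $f$ is uniformly consistent anywhere in the range of (iii). Nevertheless, every fixed convolution power of $\hat f$ of order at least $2$ is uniformly consistent there, with the best possible exponent.

The exponent has a heuristic explanation. Convolution multiplies the squared norm of a generic perturbation of Hermite degree $k$ by about $m^{-k}$, and $n=d^k$ observations are needed to learn the coefficients of this degree. This is the idea of the lower bound. It does not give the upper bound, because some components of very high degree survive convolution. For instance, when $|\omega|\asymp\sqrt d$, the $m$-th convolution power of $(1+\cos(\omega\cdot x))\gamma$ is close to $(1+2^{1-m}\cos(\omega\cdot x))\gamma^{\star m}$. Theorem 1 shows that Gabor atoms detect every component that survives.

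## 5 Application II: the compactly supported model

### 5.1 Upper bound

Let $I=[-1/2,1/2]$. For $B>1$, $M>0$ and $s\in(0,1]$, let $\mathcal G_d$ be the class of densities $f$ on $I^d$ with the following two properties. First, there are densities $\nu_1,\ldots,\nu_d$ on $I$, unknown and allowed to depend on $f$, such that
$$f(x)\le B\prod_{i=1}^d\nu_i(x_i). \tag{6}$$
Second, for every coordinate vector $\mathbf e_i$ and every $t\in(0,1)$,
$$\int_{\{x\in I^d:\ x+t\mathbf e_i\in I^d\}}|f(x+t\mathbf e_i)-f(x)|\,dx\le Mt^s. \tag{7}$$
Condition (7) defines a ball of the Besov space $B^s_{1,\infty}$. Condition (6) limits the dependence between the coordinates. It holds in particular when $f\le B$.

Put $q=\lceil d^{2/s}\rceil$ and cut $I$ into $q$ equal intervals. Let $\mathcal V$ be the set of product densities whose factors are constant on these intervals and give each of them a probability that is a positive multiple of $1/(q(d+1))$.

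For $\nu\in\mathcal V$, let $H_i$ be the space of step functions on these intervals, normed by the $i$-th factor of $\nu$. Take a $1/(2d)$-net of its unit sphere with at most $(1+4d)^{2q}$ points, and let $\mathcal D$ be the set of products of points of these $d$ nets. Let $\mathcal C$ be the set of densities that are constant on the $q^d$ cells and bounded by $eB\nu$. Apply (3) to the first $\lceil n/2\rceil$ observations, with $eB$ in place of $B$, and call the result $\tilde f_\nu$.

The other observations provide $n'=\lfloor n/(2m)\rfloor$ independent sums with density $g$. Let $\mu$ be their empirical measure. Following Yatracos (1985), let $\hat\nu\in\mathcal V$ minimize
$$\max_A\Big|\int_A\tilde f_\nu^{\star m}-\mu(A)\Big|,$$
where $A$ runs over the sets $\{\tilde f_{\nu'}^{\star m}>\tilde f_{\nu''}^{\star m}\}$ with $\nu',\nu''\in\mathcal V$. Our plug-in estimator is $\hat g=\tilde f_{\hat\nu}^{\star m}$.

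**Proposition 2** *There is a constant $C$, depending only on $m$, $B$ and $M$, such that for all $d\ge2$ and $n\ge2m$,*
$$\sup_{f\in\mathcal G_d}\mathbb E\int|\hat g-g|\le C\Big(n^{-s/(144\ln d)}+\frac1d\Big).$$

### 5.2 Minimax rates

**Theorem 5** *Fix $m\ge2$, $B>1$, $M>0$ and $s\in(0,1]$. There are constants $c,C,d_0>0$, depending only on these parameters, such that the following holds.*

*(i) If $n\le c2^d$, every estimator $\check f$ of $f$ satisfies $\sup_{f\in\mathcal G_d}\mathbb E\int|\check f-f|\ge c$.*

*(ii) If $d\ge d_0$ and $2m\le n\le d^{\ln d}$, then*
$$c\,n^{-2\ln m/\ln d}\le\mathcal R_1(\mathcal G_d)\le C\,n^{-s/(144\ln d)}.$$

*Both statements also hold for the subclass $\{f\in\mathcal G_d:f\le B\}$.*

Thus, for a small fixed $\varepsilon$ and large $d$, the number of observations needed to estimate $g$ within $\varepsilon$ in $\mathbb L_1$ is $d^{\Theta(\ln(1/\varepsilon))}$. For $f$ it is at least $c2^d$.

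## Conclusion and perspectives

In the two models considered, one convolution lowers the sample size needed for a fixed accuracy from exponential to polynomial in the dimension. In the Gaussian model, a plug-in estimator attains the exact minimax exponent. We have not found the exact constant in the exponent on the cube. Our results also concern sample size only: the criterion (3) involves exponentially many atoms, and we do not claim that the estimators can be computed in polynomial time. These two questions remain open.

## 6 Proofs

We write $\|u\|$ for the norm of $u$ in $\mathbb L_2(\nu)$, and $\|U\|_2^2=\mathbb E|U|^2$ for a random variable $U$. Let $X_1,\ldots,X_m$ be independent with density $\nu$, let $S$ be their sum, and put
$$K(u_1,\ldots,u_m)=\mathbb E\big(u_1(X_1)\cdots u_m(X_m)\mid S\big).$$
By the Jensen inequality, $\|K(u_1,\ldots,u_m)\|_2\le\prod_j\|u_j\|$.

**Lemma 1** *Suppose that $\|f\|_\nu$ and $\|\hat f\|_\nu$ are finite, and let $u=(\hat f-f)/\nu$. Then*
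$$\|\hat g-g\|_{\nu^{\star m}}\le m\max\|K(u,v_2,\ldots,v_m)\|_2,$$
*where the maximum is over $v_2,\ldots,v_m\in\{f/\nu,\hat f/\nu\}$.*

**Proof of Lemma 1.** Let $h=(u_1\nu)\star\cdots\star(u_m\nu)$. Integrating against bounded functions of $S$ shows that $K(u_1,\ldots,u_m)=h(S)/\nu^{\star m}(S)$. Hence $\|K(u_1,\ldots,u_m)\|_2=\|h\|_{\nu^{\star m}}$. Apply this to each term of
$$\hat g-g=\sum_{j=0}^{m-1}(\hat f-f)\star\hat f^{\star j}\star f^{\star(m-1-j)}.$$
□

Let $\xi$ be a standard complex Gaussian vector, with density $\pi^{-d}e^{-|z|^2}$ on $\mathbb C^d$. For an entire function $F$ and $p>0$, define
$$N_F(p)=\big(\mathbb E|F(\xi/\sqrt p)|^{2p}\big)^{1/p}=\left(\Big(\frac p\pi\Big)^d\int_{\mathbb C^d}\big(|F(z)|^2e^{-|z|^2}\big)^pdz\right)^{1/p}. \tag{8}$$

**Lemma 2** *For every nonzero holomorphic polynomial $F$ on $\mathbb C^d$, the function $t\mapsto\ln N_F(e^t)$ is convex on $\mathbb R$.*

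**Proof of Lemma 2.** Let $W$ be a standard Brownian motion of $\mathbb R^{2d}=\mathbb C^d$ divided by $\sqrt2$, so that $W_1$ has the law of $\xi$. Let $h:\mathbb C^d\to\mathbb R$ be measurable, bounded from below and of at most logarithmic growth. The Boué-Dupuis formula, in the version of Lehec (2013, Theorem 9), gives
$$\ln\mathbb Ee^{h(W_1)}=\sup_v\mathbb E\left(h\Big(W_1+\int_0^1v_t\,dt\Big)-\int_0^1|v_t|^2dt\right). \tag{9}$$
The supremum is over adapted $\mathbb C^d$-valued processes with $\mathbb E\int_0^1|v_t|^2dt<\infty$. By the growth condition, the other drifts contribute $-\infty$. The usual factor $1/2$ has been absorbed by the normalization of $W$.

Fix $\varepsilon>0$ and let $\varphi=\ln(\varepsilon+|F|^2)$. For $\zeta\in\mathbb C\setminus\{0\}$, set
$$J(\zeta)=|\zeta|^2\ln\mathbb E\exp\big(\varphi(\zeta W_1)/|\zeta|^2\big).$$
This function is finite and continuous. It depends only on $|\zeta|$, because the law of $W_1$ is invariant under multiplication by complex numbers of modulus one.

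Apply (9) to $h(z)=\varphi(\zeta z)/|\zeta|^2$ and substitute $w=\zeta v$. We obtain $J=\sup_wJ_w$, where
$$J_w(\zeta)=\mathbb E\left(\varphi\Big(\zeta W_1+\int_0^1w_t\,dt\Big)-\int_0^1|w_t|^2dt\right).$$
The set of admissible processes $w$ does not depend on $\zeta$.

For fixed $x,y\in\mathbb C^d$, the map $\zeta\mapsto\varphi(\zeta x+y)$ is subharmonic, being the logarithm of a sum of squared moduli of entire functions. Consider a closed disc contained in $\mathbb C\setminus\{0\}$, with center $\zeta_0$. By the Fubini theorem, $J_w(\zeta_0)$ is at most the mean of $J_w$ on the boundary circle, and hence at most the mean of $J$ on this circle. Taking the supremum over $w$ shows that $J$ is subharmonic on $\mathbb C\setminus\{0\}$.

A radial subharmonic function is a convex function of $\ln|\zeta|$. Taking $\zeta=p^{-1/2}$, we conclude that
$$\frac1p\ln\mathbb E\big(\varepsilon+|F(\xi/\sqrt p)|^2\big)^p$$
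is convex in $\ln p$. Let $\varepsilon\downarrow0$ and use dominated convergence. □

**Proof of Theorem 1.** Here $\nu=\gamma$. The Bargmann transform of a real function $u\in\mathbb L_2(\gamma)$ with Hermite coefficients $c_\alpha$ is the entire function
$$F_u(z)=\int u(x)e^{z\cdot x-z\cdot z/2}\gamma(x)dx=\sum_\alpha c_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}.$$
Writing $[u]$ for $[u\gamma]_{\mathcal E}$, we have
$$\mathbb E|F_u(\xi)|^2=\|u\|^2,\qquad[u]=\sup_z|F_u(z)|e^{-|z|^2/2}. \tag{10}$$

Write $K(u_1,\ldots,u_m)=w(S/\sqrt m)$. The vector $S/\sqrt m$ has density $\gamma$, so independence gives
$$F_w(z)=\mathbb E\Big(e^{z\cdot S/\sqrt m-z\cdot z/2}\prod_ju_j(X_j)\Big)=\prod_jF_{u_j}(z/\sqrt m).$$
By (10) and the Hölder inequality,
$$\|K(u_1,\ldots,u_m)\|_2^2=\mathbb E\prod_j|F_{u_j}(\xi/\sqrt m)|^2\le\prod_jN_{F_{u_j}}(m), \tag{11}$$
with equality when all the $u_j$ coincide. In particular $N_{F_u}(m)=\|K(u,\ldots,u)\|_2^{2/m}$. This quantity is therefore continuous in $u\in\mathbb L_2(\gamma)$ and at most $\|u\|^2$.

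From (8) and (10), for $p\ge m$,
$$N_{F_u}(p)^p\le p^d\,[u]^{2p-2}\|u\|^2.$$
Let $t=\ln m/\ln p\in(0,1]$. If $u$ is a polynomial, so is $F_u$, and Lemma 2 yields
$$N_{F_u}(m)\le N_{F_u}(1)^{1-t}N_{F_u}(p)^t\le m^{d/p}\|u\|^{2-2\theta_p}[u]^{2\theta_p}. \tag{12}$$
We used $p^t=m$ and $\theta_p=t(1-1/p)$. Both ends of (12) are continuous in $u$, so the inequality between them holds for all real $u\in\mathbb L_2(\gamma)$.

Now combine Lemma 1 with (11). Bound the factor corresponding to $u=(\hat f-f)/\gamma$ by (12), and each of the other $m-1$ factors by $B$. □

For the next lemma, let $H=H_1\otimes\cdots\otimes H_j$ be a tensor product of complex Hilbert spaces. Let $\Sigma_i$ be the operator on $H\otimes H$ that exchanges the two copies of $H_i$, and let $\Pi$ be the orthogonal projection $\prod_i(\mathrm{Id}+\Sigma_i)/2$. For $u,v\in H$, put
$$\Lambda(u,v)=\|\Pi(u\otimes v)\|^2,\qquad[u]=\max_{\|\phi_i\|=1}|\langle u,\phi_1\otimes\cdots\otimes\phi_j\rangle|.$$
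Note that $\Pi(u\otimes v)=\Pi(v\otimes u)$. Expanding $\Pi$ gives the identity of Harrow and Montanaro (2013),
$$\Lambda(u,v)=2^{-j}\sum_{A\subseteq\{1,\ldots,j\}}\operatorname{tr}(u_Av_A),$$
where $u_A$ is the partial trace of $uu^*$ over the factors outside $A$. By the Cauchy-Schwarz inequality,
$$\Lambda(u,v)\le\Lambda(u,u)^{1/2}\Lambda(v,v)^{1/2}\le\Lambda(u,u)^{1/2}\|v\|^2. \tag{13}$$

**Lemma 3** *Let $d\ge2$, $\dim H_i\le q$ and $\theta=1/(6\ln(3qd))$. For $0\le j\le d$ and $u\in H_1\otimes\cdots\otimes H_j$,*
$$\Lambda(u,u)\le(1+1/d)^j\|u\|^{4-2\theta}[u]^{2\theta}.$$

**Proof of Lemma 3.** Since $\ln(6/5)>1/6$, we have
$$\theta\le1/10,\qquad q^\theta\le6/5,\qquad\delta_0:=q(5/6)^{1/\theta}\le1/(3d).$$
We use induction on $j$. For $j=0$ the space is $\mathbb C$ and there is equality.

Let $j\ge1$ and $\|u\|=1$. Take a singular value decomposition $u=\sum_a\sqrt{\lambda_a}\,\phi_a\otimes u_a$ with respect to the first factor. It has at most $q$ terms, the families $(\phi_a)$ and $(u_a)$ are orthonormal, and $\lambda_0\ge\lambda_1\ge\cdots>0$ sum to one. Set
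$$\Gamma=(1+1/d)^{j-1}[u]^{2\theta},\qquad G_{ab}=\Lambda(u_a,u_b)/\Gamma,\qquad T=\sum_{a,b}\lambda_a\lambda_bG_{ab}.$$
Omitting the factor $(\mathrm{Id}+\Sigma_1)/2$ of $\Pi$ gives $\Lambda(u,u)\le\Gamma T$. It remains to show that $T\le1+1/d$.

Let $(t_a)$ be a probability vector and let $\zeta_a$ be independent and uniform on the unit circle. The vector $v=\sum_a\zeta_a\sqrt{t_a}\,u_a$ has norm one. It is the contraction of $u$ with a vector of $H_1$ of squared norm $\sum_at_a/\lambda_a$, so $[v]^2\le[u]^2\sum_at_a/\lambda_a$. Moreover,
$$\Pi(v\otimes v)=\sum_a\zeta_a^2t_a\Pi(u_a\otimes u_a)+2\sum_{a<b}\zeta_a\zeta_b\sqrt{t_at_b}\,\Pi(u_a\otimes u_b),$$
and the monomials $\zeta_a\zeta_b$, $a\le b$, are orthonormal. Apply the induction hypothesis to $v$ and take expectations. This gives
$$\sum_at_a^2G_{aa}+2\sum_{a\ne b}t_at_bG_{ab}\le\Big(\sum_a\frac{t_a}{\lambda_a}\Big)^\theta, \tag{14}$$
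where the second sum is over ordered pairs. In particular, $G_{aa}\le\lambda_a^{-\theta}$.

Suppose first that $\lambda_0\le2/3$. Then (14) with $t_a=\lambda_a$ yields
$$2T\le q^\theta+\sum_a\lambda_a^{2-\theta}\le6/5+(2/3)^{9/10}<2.$$

Suppose now that $\lambda_0=1-\delta$ with $\delta<1/3$. If $\delta=0$, then $T=G_{00}\le1$. Otherwise put
$$U=\delta^{-1}\sum_{a\ge1}\lambda_aG_{0a},\qquad V=\delta^{-2}\sum_{a,b\ge1}\lambda_a\lambda_bG_{ab}.$$
With $t_0=1/2$ and $t_a=\lambda_a/(2\delta)$ for $a\ge1$, (14) implies $G_{00}/4+U+V/4\le(q/\delta)^\theta$. Since $\delta^2\le\delta(1-\delta)/2$,
$$\begin{aligned}T&=(1-\delta)^2G_{00}+2\delta(1-\delta)U+\delta^2V\\&\le(1-\delta)(1-3\delta/2)G_{00}+2\delta(1-\delta)\big(G_{00}/4+U+V/4\big)\\&\le(1-\delta)^{1-\theta}\big(1-3\delta/2+2\delta(q/\delta)^\theta\big).\end{aligned}$$
If $\delta\ge\delta_0$, then $(q/\delta)^\theta\le6/5$, so $T\le e^{-9\delta/10}(1+9\delta/10)\le1$. If $\delta<\delta_0$, then $2\delta(q/\delta)^\theta\le12\delta_0/5\le1/d$, so $T\le1+1/d$. □

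**Proof of Theorem 2.** Let $u,v_2,\ldots,v_m$ be as in Lemma 1. Exchanging the $i$-th coordinates of $X_1$ and $X_2$ preserves both $S$ and the joint law of $X_1,\ldots,X_m$. Therefore
$$K(u,v_2,\ldots,v_m)=\mathbb E\Big(\Pi(u\otimes v_2)(X_1,X_2)\prod_{j\ge3}v_j(X_j)\ \Big|\ S\Big).$$
The Jensen inequality, (13) and Lemma 3 give
$$\|K(u,v_2,\ldots,v_m)\|_2^2\le B^{m-2}\Lambda(u,v_2)\le\sqrt e\,B^{m-1}\|u\|^{2-\theta}[u]^\theta.$$
Since $u$ is real, $[u]=[\hat f-f]_{\mathcal P}$. Lemma 1 completes the proof. □

**Proof of Theorem 3.** The bias of $\hat c_\phi$ is at most $\tau^{-1}\int|\phi|^2f\le\sqrt{BL/n}$. The real and imaginary parts of $\hat c_\phi$ are means of independent variables bounded by $\tau$, with variance at most $B$. Let $x>0$. By the Bernstein inequality and a union bound, with probability at least $1-e^{-x}$, all these $2|\mathcal D|$ means differ from their expectations by at most
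$$\sqrt{\frac{2B(L+x)}n}+\frac{2\tau(L+x)}{3n}\le C(1+x)\sqrt{\frac{BL}n}.$$
Integrating in $x$, we find that $\Delta=\max_\phi|\hat c_\phi-\int\phi f|$ satisfies $\mathbb E\Delta^2\le CBL/n$. The criterion (3) equals $\Delta$ at $f_0$. Hence $[\tilde f-f_0]_{\mathcal D}\le2\Delta+1/n$, and the result follows because $BL\ge1$. □

**Proof of Proposition 1.** Let $T_\rho$ be the Ornstein-Uhlenbeck operator, which multiplies the Hermite coefficient $c_\alpha$ by $\rho^{|\alpha|}$. It preserves integrals against $\gamma$ and the bounds $0\le u\le B$. By the Mehler formula, $\hat f=\gamma\,T_\rho(\tilde f/\gamma)$. Put $f_\rho=\gamma\,T_\rho(f/\gamma)$.

The four densities $f,f_\rho,\tilde f,\hat f$ are bounded by $B\gamma$. So each has squared norm $\|\cdot\|^2_\gamma$ at most $B$, and their differences have squared norm at most $2B$.

*Bias.* Since $(1-e^{-x})^2\le x^s$ for $x\ge0$, (4) gives $\|f_\rho-f\|_\gamma^2\le M^2n^{-s}$. By Lemma 1,
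$$\|f_\rho^{\star m}-g\|^2_{\gamma^{\star m}}\le m^2B^{m-1}M^2n^{-s}. \tag{15}$$

*Stochastic term.* Let $v=(\tilde f-f)/\gamma$ and $A(z)=|\int v\psi_z\gamma|\le\sqrt{2B}$. We have
$$\min_{|\zeta|=1}\|\psi_z-\zeta\psi_{z'}\|^2=2-2e^{-|z-z'|^2/2}\le|z-z'|^2,$$
so $A$ is $\sqrt{2B}$-Lipschitz. Since $F_{T_\rho v}(z)=F_v(\rho z)$,
$$\Big|\int(\hat f-f_\rho)\psi_z\Big|=A(\rho z)\,e^{-(1-\rho^2)|z|^2/2}.$$
If $|z|\le dn$, this is at most $\max_{\mathcal N}A+\sqrt{2B}/n$. If $|z|>dn$, it is at most $\sqrt{2B}e^{-dn/2}\le\sqrt{2B}/n$, because $1-\rho^2\ge1/(dn)$. Theorem 3, with $f_0=f$ and $L\le Cd\ln(dn)$, now gives
$$\mathbb E\,[\hat f-f_\rho]^2_{\mathcal E}\le CB\,\frac{d\ln(dn)}n.$$
By Theorem 1 and the Jensen inequality,
$$\mathbb E\|\hat g-f_\rho^{\star m}\|^2_{\gamma^{\star m}}\le Cm^{2+d/p}B^m\Big(\frac{d\ln(dn)}n\Big)^{\theta_p}.$$
Together with (15), this proves the proposition. □

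The lower bounds for both models come from one lemma. Let $\nu$ be either $\gamma$ or the uniform density on $I^d$, and let $b=\min(1,B-1,M/7)$. Let $\mathcal H$ be the set of densities $(1+bv)\nu$ such that $v$ is smooth, $|v|\le1$ and $\|\partial_iv\|^2\le40$ for all $i$.

In the Gaussian case, the sum in (4) is at most $b^2(\|v\|^2+d^{-1}\sum_i\|\partial_iv\|^2)\le41b^2$, so $\mathcal H\subseteq\mathcal F_d$. In the uniform case, the integral in (7) is at most $7bt$, so $\mathcal H\subseteq\{f\in\mathcal G_d:f\le B\}$.

**Lemma 4** *Let $C_0=32\cdot4^m/b^2$.*

*(i) Let $1\le k\le d$ be an integer and $l=\lfloor d/k\rfloor$. If $(l/(8m))^k\ge C_0n$, then, for every integer $j\ge1$,*
$$\mathcal R_2(\mathcal H)\ge c\,m^{-k}e^{-2k/l},\qquad\mathcal R_1(\mathcal H)\ge c_j\big(m^{-k/2}e^{-jk/l}\big)^{2j/(2j-1)}.$$
*Here $c>0$ depends only on $(m,b)$, and $c_j>0$ only on $(m,b,j)$.*

*(ii) If $2^d\ge C_0n$, every estimator $\check f$ satisfies $\sup_{f\in\mathcal H}\mathbb E\int|\check f-f|\ge b^2/32$.*

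**Proof of Lemma 4.** (i) *Construction.* Let $\sigma^2\in\{1,1/12\}$ be the variance of a coordinate under $\nu$. For $A\subseteq\{1,\ldots,d\}$, put $\chi_A(x)=\prod_{i\in A}(x_i/\sigma)$. Fix $k$ disjoint blocks of $l$ coordinates. Let $\mathcal A$ be the family of the $r=l^k$ sets made of one coordinate from each block. For $\omega$ uniform on $\{-1,1\}^{\mathcal A}$, define
$$P_\omega=r^{-1/2}\sum_{A\in\mathcal A}\omega_A\chi_A,\qquad\lambda=e^{-k/l},\qquad f_\omega=\big(1+b\sin(\lambda P_\omega)\big)\nu.$$
Changing the signs of all coordinates in one block preserves $\nu$ and changes $P_\omega$ into $-P_\omega$. So $f_\omega$ is a density. Also $\|\partial_iP_\omega\|^2\le1/(l\sigma^2)\le12$, hence $f_\omega\in\mathcal H$. Put $g_\omega=f_\omega^{\star m}$ and $Q_\omega(y)=P_\omega(y/\sqrt m)$. Below, $\mathbb E$ averages over both $\omega$ and the data.

*Moments.* Under $\nu$, the variables $x_i/\sigma$ are independent and symmetric, and their even moments are at most those of $\mathcal N(0,1)$. The function $V=r^{-1}\sum_{A\in\mathcal A}\chi_A^2$ is the product over the blocks of the means $l^{-1}\sum_ix_i^2/\sigma^2$. Comparing with chi-square moments, we get
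$$\int V^j\nu\le\prod_{i=0}^{j-1}(1+2i/l)^k\le e^{j(j-1)k/l}.$$
The Khintchine inequality then gives
$$\mathbb E\int P_\omega^{2j}\nu\le(2j-1)!!\,e^{j(j-1)k/l}. \tag{16}$$
The same bound holds for $\mathbb E\int Q_\omega^{2j}\nu^{\star m}$, because the moment comparison is preserved by normalized sums. From $y\sin(\lambda y)\ge\lambda y^2-\lambda^3y^4/6$, $\|P_\omega\|=1$ and (16) with $j=2$, we obtain
$$\mathbb E\int P_\omega f_\omega\ge b\lambda/2. \tag{17}$$

*Effect of the convolution.* Let $A\in\mathcal A$ and let $A'$ be a nonempty proper subset of $A$. Then $\int\chi_{A'}f_\omega=0$. Indeed $\int\chi_{A'}\nu=0$, and the sine term vanishes by a change of signs in a block that does not meet $A'$. So, when $\chi_A$ of a sum of $m$ independent vectors with density $f_\omega$ is expanded, only the $m$ terms involving a single vector can have nonzero expectation. Thus
$$\int\chi_A(y/\sqrt m)g_\omega(y)dy=m^{1-k/2}\int\chi_Af_\omega.$$
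By (17),
$$\mathbb E\int Q_\omega g_\omega\ge\eta:=m^{1-k/2}b\lambda/2. \tag{18}$$

*Correlation with an estimator.* Let $\hat g$ be any estimator. Since $0\le g_\omega\le2^m\nu^{\star m}$, we may truncate $\hat g$ to the same range without increasing either loss. The functions $\chi_A(\cdot/\sqrt m)$ are orthonormal in $\mathbb L_2(\nu^{\star m})$. So the vector $\hat\beta$ with entries $\hat\beta_A=\int\chi_A(y/\sqrt m)\hat g(y)dy$, $A\in\mathcal A$, has Euclidean norm at most $2^m$.

The joint law of $\omega$ and the data is at most $2^n$ times the law under which the data are *i.i.d.* with density $\nu$ and independent of $\omega$. Hence, for $t>0$,
$$\exp\big(t\,\mathbb E\langle\omega,\hat\beta\rangle\big)\le\mathbb Ee^{t\langle\omega,\hat\beta\rangle}\le2^ne^{4^mt^2/2}.$$
Optimizing in $t$ gives
$$\mathbb E\int Q_\omega\hat g=r^{-1/2}\,\mathbb E\langle\omega,\hat\beta\rangle\le2^m\sqrt{2n/r}\le\eta/2.$$
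The last inequality holds because $r\lambda^2m^{-k}\ge(l/(8m))^k\ge C_0n$. With (18), we get
$$\mathbb E\int Q_\omega(g_\omega-\hat g)\ge\eta/2. \tag{19}$$

*Conclusion.* As $\int Q_\omega^2\nu^{\star m}=1$, (19) and the Cauchy-Schwarz inequality give $\mathbb E\|\hat g-g_\omega\|^2_{\nu^{\star m}}\ge\eta^2/4$. This is the first bound. By (19), the Hölder inequality and $|\hat g-g_\omega|\le2^m\nu^{\star m}$,
$$\frac\eta2\le\Big(\mathbb E\int|\hat g-g_\omega|\Big)^{1-1/(2j)}\Big(2^m\,\mathbb E\int Q_\omega^{2j}\nu^{\star m}\Big)^{1/(2j)}. \tag{20}$$
The second bound follows from the moment bound (16) for $Q_\omega$, since $1+(j-1)/2\le j$.

(ii) Let $\Phi$ be the distribution function of a coordinate under $\nu$, so that $\Phi'\le1$. We now use the $r=2^d$ orthonormal functions
$$\chi_A(x)=2^{d/2}\prod_{i\in A}\sin(2\pi\Phi(x_i))\prod_{i\notin A}\cos(2\pi\Phi(x_i)),\qquad A\subseteq\{1,\ldots,d\}.$$
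Define $P_\omega$ and $f_\omega$ from them as before, with $\lambda=1$. Adding $1/2$ to $\Phi(x_1)$ modulo $1$ preserves $\nu$ and changes the sign of $P_\omega$, so $f_\omega$ is a density. Moreover, $\partial_iP_\omega=2\pi\Phi'(x_i)P_{\omega'}$ for another sign vector $\omega'$. Thus $\|\partial_iP_\omega\|^2\le4\pi^2<40$ and $f_\omega\in\mathcal H$.

Here $V\equiv1$, so $\mathbb E\int P_\omega^4\nu\le3$, and (17) holds with $\lambda=1$. Truncate $\check f$ to $[0,2\nu]$. The correlation argument above, with $1$ in place of $m$, gives $\mathbb E\int P_\omega\check f\le2\sqrt{2n/r}\le b/4$. As in (20) with $j=1$, it follows that $b/4\le(2\,\mathbb E\int|\check f-f_\omega|)^{1/2}$. □

**Proof of Theorem 4.** Part (i) is Lemma 4 (ii).

(ii) Apply Proposition 1 with $p=d$. As $d\to\infty$, we have $(d\ln(dn)/n)^{\theta_d}\to m^{1-a}$ and $n^{-s}\to0$. This gives the upper bound. For the lower bound, take $k=\lfloor a\rfloor+1$ in Lemma 4 (i). Since $k>a$, its hypothesis holds for large $d$. Moreover $k/l\to0$ and $m^{-k}\ge m^{-a-1}$.

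(iii) Put $D=d/\ln n$ and $\kappa=\ln n/\ln D$. The assumptions imply $D\to\infty$, $\kappa\to\infty$ and $\kappa=o(\ln n)$. We must show that both quantities equal $m^{-(1+o(1))\kappa}$.

Apply Proposition 1 with $p=D(\ln D)^2$. Then
$$\frac dp=\frac\kappa{\ln D}=o(\kappa),\qquad\theta_p\sim\frac{\ln m}{\ln D},\qquad\ln\frac n{d\ln(dn)}\sim\ln n.$$
The term $n^{-s}$ is negligible because $\kappa=o(\ln n)$. Hence $\mathcal R_1^2\le\mathcal R_2\le m^{-(1+o(1))\kappa}$.

Conversely, fix $\varepsilon>0$ and $j\ge1$, and let $k=\lceil(1+\varepsilon)\kappa\rceil$. Then $l\sim D\ln D/(1+\varepsilon)$, so $l\to\infty$ and $k\ln(l/(8m))\sim(1+\varepsilon)\ln n$. Lemma 4 (i) therefore applies for large $d$, and gives
$$\mathcal R_1^2\ge m^{-(1+o(1))(1+\varepsilon)\frac{2j}{2j-1}\kappa}.$$
Since $\varepsilon$ and $j$ are arbitrary, $\mathcal R_1^2\ge m^{-(1+o(1))\kappa}$. □

**Proof of Proposition 2.** Let $\theta=1/(6\ln(3qd))$, and let $\bar f$ be obtained by averaging $f$ on each of the $q^d$ cells.

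*Bias.* By (7), averaging in one coordinate changes $f$ by at most $2q\int_0^{1/q}Mt^sdt\le2Mq^{-s}$ in $\mathbb L_1$. These $d$ averaging operators are contractions of $\mathbb L_1$. Hence
$$\int|\bar f^{\star m}-g|\le m\int|\bar f-f|\le2mMdq^{-s}\le2mM/d. \tag{21}$$

*A good reference.* Let $p_1,\ldots,p_q$ be the probabilities of the $q$ intervals under one of the densities $\nu_i$ in (6). The integers $n_a=\lfloor qdp_a\rfloor+1$ have sum at most $q(d+1)$. Increase one of them, if necessary, so that the sum is exactly $q(d+1)$. Then $p_a\le(1+1/d)\,n_a/(q(d+1))$. Doing this for each $i$, and averaging (6) on the cells, we find $\nu\in\mathcal V$ such that $\bar f\le eB\nu$. We fix this $\nu$.

*Stochastic term.* The functions in $\mathcal D$ are constant on the cells. So $\int\phi f=\int\phi\bar f$ and $\int|\phi|^2f\le eB$ for $\phi\in\mathcal D$. Theorem 3 applies with $f_0=\bar f$ and $L\le C(qd)^2$.

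Next, replace the factors of an element of $\mathcal P$ by points of the nets, one at a time. This shows that $[h]_{\mathcal P}\le[h]_{\mathcal D}+[h]_{\mathcal P}/2$ for $h=\tilde f_\nu-\bar f$. Therefore
$$\mathbb E\,[\tilde f_\nu-\bar f]^2_{\mathcal P}\le C(qd)^2/n.$$
Theorem 2, the Jensen inequality and $(qd)^\theta\le e^{1/6}$ yield
$$\mathbb E\int|\tilde f_\nu^{\star m}-\bar f^{\star m}|\le C\big((qd)^2/n\big)^{\theta/4}\le Cn^{-\theta/4}. \tag{22}$$

*Selection.* Let $\Delta=\max_A|\mu(A)-\int_Ag|$, where $A$ runs over the sets used to define $\hat\nu$. The inequality for minimum distance selection among finitely many densities (Devroye and Lugosi 2001, Theorem 6.3) gives
$$\int|\hat g-g|\le3\int|\tilde f_\nu^{\star m}-g|+4\Delta. \tag{23}$$
There are at most $|\mathcal V|^2$ sets, and $\ln|\mathcal V|\le qd\ln(q(d+1))\le(qd)^2$. These sets depend only on the first part of the sample. The Hoeffding inequality, applied conditionally on this part, and the bound $\Delta\le1$ give
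$$\mathbb E\Delta\le C\min\big(1,(qd)^2/n\big)^{1/2}\le C\big((qd)^2/n\big)^{\theta/4}\le Cn^{-\theta/4}.$$
Finally $3qd\le6d^{1+2/s}\le d^{6/s}$, so $\theta/4\ge s/(144\ln d)$. The result follows from (21), (22) and (23). □

**Proof of Theorem 5.** Part (i) is Lemma 4 (ii). If $n\le d^{\ln d}$, then $1/d\le n^{-1/\ln d}$, so Proposition 2 gives the upper bound in (ii).

For the lower bound, let $a=\ln n/\ln d\le\ln d$ and $k=\lceil2a\rceil+2$. For $d$ large enough, uniformly in such $a$, we have $l\ge\max(k,8m\sqrt d)$ and $d\ge C_0$. Then $(l/(8m))^k\ge d^{a+1}\ge C_0n$. Lemma 4 (i) with $j=1$ gives
$$\mathcal R_1(\mathcal H)\ge c_1e^{-2}m^{-k}\ge c\,m^{-2a}=c\,n^{-2\ln m/\ln d}.$$
Since $\mathcal H\subseteq\{f\in\mathcal G_d:f\le B\}\subseteq\mathcal G_d$, all the claims follow. □

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.*, 14, 187-214.

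Beckey, J., Jeronimo, F.G. and Wu, P. (2026). An optimal analysis of the product test. arXiv:2607.21477.

Bhangale, A., Khot, S., Liu, Y.P. and Minzer, D. (2024). On approximability of satisfiable $k$-CSPs: VI. arXiv:2411.15133.

Borell, C. (2000). Diffusion equations and geometric inequalities. *Potential Anal.*, 12, 49-71.

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, 26, 1641-1659.

Carlen, E.A. (1991). Some integral identities and inequalities for entire functions and their application to the coherent state transform. *J. Funct. Anal.*, 97, 231-249.

Chesneau, C., Comte, F., Mabon, G. and Navarro, F. (2015). Estimation of convolution in the model with noise. *J. Nonparametr. Statist.*, 27, 286-315.

Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 41, 617-636.

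Chesneau, C. and Navarro, F. (n.d.). On the mean integrated squared error of a plug-in estimator for convolutions. Manuscript.

Cordero-Erausquin, D. and Maurey, B. (2017). Some extensions of the Prékopa-Leindler inequality using Borell's stochastic approach. *Studia Math.*, 238, 201-233.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517-525.

Giné, E. and Mason, D.M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 1105-1145.

Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory*, 66, 4368-4391.

Harrow, A.W. and Montanaro, A. (2013). Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM*, 60, Article 3.

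Janson, S. (1983). On hypercontractivity for multipliers on orthogonal polynomials. *Ark. Mat.*, 21, 97-110.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.*, 49, 885-899. arXiv:1006.3028.

McDonald, D.J. (2017). Minimax density estimation for growing dimension. arXiv:1702.08895.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.*, 28, 799-815.

Schick, A. and Wefelmeyer, W. (2004). Root $n$ consistent density estimators for sums of independent random variables. *J. Nonparametr. Statist.*, 16, 925-935.

Schick, A. and Wefelmeyer, W. (2007). Root $n$ consistent density estimators of convolutions in weighted $\mathbb L_1$-norms. *J. Statist. Plann. Inference*, 137, 1765-1774.

Soleimanifar, M. and Wright, J. (2022). Testing matrix product states. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 1679-1701.

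Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 768-774.
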